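\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\def\la{\langle}
\def\ra{\rangle}
\def\RR{{\mathbb R}}
\def\NN{{\mathbb N}}
\def\CO{{\mathcal O}}
\def\CT{{\mathcal T}}
\def\CV{{\mathcal V}}
\def\CX{{\mathcal X}}
\def\CY{{\mathcal Y}}
\def\bC{{\mathbf C}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Orthogonal polynomials on curves via a permutation]{Orthogonal polynomials on $y=\phi(x)$ and $y^2=\phi(x)$ via a permutation of monomials}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Fasondini, Olver and Xu studied bivariate orthogonal polynomials (OPs) on the curves $y^m=\phi(x)$, where $m=1,2$ and $\deg\phi=d$, for a weight $w(x)$. They showed that a banded matrix connects the OPs to an explicit orthonormal basis, and that this matrix and the Jacobi matrices can be computed up to degree $N$ from the recurrence coefficients of $w$ in $\CO(Nd^4)$ operations. We give a short proof, based on the fact that the two bases orthonormalise the same monomials in two different orders. For $d>m$ the proof also shows that both bandwidths are exactly $\binom{d-1}{2}-m+1$.
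\end{abstract}
\maketitle

\section{Introduction}

Orthogonal polynomials (OPs) on quadratic curves~\cite{OX} and on cubic curves~\cite{FOXcubic} have been constructed explicitly from univariate OPs. Fasondini, Olver and Xu~\cite{FOX} treated the curves $y^m=\phi(x)$, with $m=1,2$, a polynomial $\phi$ of any degree $d$ and a weight $w(x)$. There the univariate OPs still give an orthonormal basis, but in general it is not graded by degree. The main result of~\cite{FOX} is that the matrix connecting this basis to the OPs is banded, with a specified pattern of zeros, so that the Lanczos algorithm produces the OPs and Jacobi matrices up to degree $N$ in $\CO(Nd^4)$ operations. The proof derives entrywise recurrences, separately for $m=1$ and $m=2$, and follows the degrees of the OPs through a case analysis that ends in 41 ranges of indices. Later work concerns domains bounded by algebraic curves~\cite{YFO} and modifications of the measure~\cite{Manas}; we know of no other proof of the result.

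In this paper we prove the result for $m=1$ and $m=2$ together, without that case analysis. Up to signs, the explicit basis and the OPs come from the Gram--Schmidt process applied to the \emph{same} monomials, in orders that differ by a permutation $\sigma$. The zeros of the connection matrix can be read off from $\sigma$, and its bandwidths from one linear expression for $\sigma(\ell)-\ell$. No recurrence is needed for this, and the algorithm is then a single formula. For $d>m$ we also prove that the bandwidths $(d-1)(d-2)/2$ for $m=1$ and $d(d-3)/2$ for $m=2$ are always attained, which was observed in examples in~\cite[sect.~5.8]{FOX}.

The two bases, the algorithm, the way of counting its operations and the idea of comparing degrees before and after the substitution $y^m=\phi$ are due to~\cite{FOX}, although we assume no result of that paper. Orthonormalising one set of monomials in two orders is a known device on the unit circle, where it gives the $\mathcal{LM}$ factorisation of CMV matrices~\cite{Watkins,CMV,Simon}; see~\cite{CD} for other orders. In matrix terms, $\sigma$ is the permutation in the Bruhat factorisation of the connection matrix, cf.~\cite{Strang}. For OPs built from ordered monomials modulo an ideal see~\cite{Xu}, and for the multivariate Lanczos step see also~\cite{HL,Austin}.

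\section{Univariate OPs}\label{sec:uni}

Throughout, $m\in\{1,2\}$, $\phi$ is a real polynomial of degree $d\geq1$, and $w\geq0$ is a weight on an open interval, with finite moments and positive integral. If $m=2$, we assume that $\phi>0$ on this interval. Matrices are indexed from $0$, and an operation is an arithmetic operation or a square root.

For a weight $\omega$, let $p_i(\omega)$ be the orthonormal polynomial of degree $i$ with positive leading coefficient, and let $J(\omega)$ be the tridiagonal Jacobi matrix. For $m=2$ we need the following standard facts~\cite{FOX,GOS}. The coefficients in $p_i(w)=\sum_kR_{k,i}\,p_k(\phi w)$ are
\[
R_{k,i}=\int p_k(\phi w)\,p_i(w)\,\phi w\,\mathrm{d}x.
\]
They vanish for $i<k$ by orthogonality with respect to $\phi w$, and for $i>k+d$ by orthogonality with respect to $w$. Taking inner products of these expansions, and multiplying them by $x$, gives
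\[
R^\top R=\phi(J(w)),\qquad J(\phi w)R=RJ(w).
\]
Thus $\phi(J(w))$ is obtained by Horner's rule, $R$ by a banded Cholesky factorisation, and $J(\phi w)$ from the subdiagonal and diagonal of the second identity. The first $K\geq d$ rows of these matrices cost $\CO(Kd^2)$ operations.

\section{Bivariate OPs and two orderings of the monomials}\label{sec:bi}

On $\Pi=\RR[x,y]/\la y^m-\phi(x)\ra$ we use the inner product
\[
\la f,g\ra=\int\sum_{y:\;y^m=\phi(x)}f(x,y)\,g(x,y)\,w(x)\,\mathrm{d}x.
\]
Let $\Pi_n\subset\Pi$ be the image of the polynomials of total degree at most $n$, with $\Pi_{-1}=\{0\}$. The OPs of degree $n$ form the orthogonal complement $\CV_n$ of $\Pi_{n-1}$ in $\Pi_n$.

\subsection{The $P$-basis}
Division by $y^m-\phi$ shows that $\Pi$ is the direct sum of the spaces $H_r=y^r\RR[x]$, $0\leq r<m$. For $m=2$ these are orthogonal, since the contributions of $\pm y$ cancel. On $H_r$ we have $\la y^rf,y^rg\ra=m\int fg\,\phi^rw\,\mathrm{d}x$. Hence the polynomials $y^rp_i(\phi^rw)/\sqrt m$ form an orthonormal basis of $\Pi$. We order them by $i+r$ and then by $r$, so that $P_0$ is constant and the others are
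\begin{equation}\label{eq:P}
P_j=y^rp_i(\phi^rw)/\sqrt m,\qquad j=m(i+r-1)+r+1.
\end{equation}

Let $\CX$ and $\CY$ represent multiplication by $x$ and $y$ in this basis. For $m=1$ they are $J(w)$ and $\phi(J(w))$. For $m=2$ their blocks with respect to $H_0\oplus H_1$ are
\[
\begin{pmatrix}J(w)&0\\0&J(\phi w)\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}0&R^\top\\R&0\end{pmatrix}.
\]
In the order \eqref{eq:P}, both matrices therefore have bandwidths $\CO(d)$.

If $d\leq m$, replacing $y^m$ by $\phi$ never raises the degree, so the $P_j$ with $i+r\leq n$ span $\Pi_n$. They are then already OPs, with Jacobi matrices $\CX$ and $\CY$, and the connection matrix is the identity. \emph{From now on we assume that $d>m$.}

\subsection{The permutation}
Let $M_0,M_1,\ldots$ be the monomials $x^ay^b$ with $a<d$, listed by their degree $a+b$ and then by $b$. Writing $b=mq+r$ with $0\leq r<m$, we have in $\Pi$
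\[
M_\ell=x^ay^b=y^r\cdot x^a\phi(x)^q\in H_r,\qquad \deg(x^a\phi^q)=a+dq.
\]
Each $i\geq0$ equals $a+dq$ for exactly one pair $(a,q)$ with $0\leq a<d$. So we obtain a permutation $\sigma$ of $\NN_0$ by letting $P_{\sigma(\ell)}$ be the $P$-polynomial with this $r$ and with $i=a+dq$. Explicitly, $\sigma(0)=0$ and
\begin{equation}\label{eq:sigma}
\sigma(\ell)=m(a+dq+r-1)+r+1,\qquad \ell\geq1.
\end{equation}
For example, if $m=2$ and $d=4$, the list begins as follows.
\[
\begin{array}{c|ccccccccccc}
\ell&0&1&2&3&4&5&6&7&8&9&10\\ \hline
M_\ell&1&x&y&x^2&xy&y^2&x^3&x^2y&xy^2&y^3&x^3y\\
\sigma(\ell)&0&1&2&3&4&7&5&6&9&10&8
\end{array}
\]

\begin{prop}\label{prop:span}
For all $j$ and $r$,
\begin{equation}\label{eq:span}
\spn\{M_k\in H_r:\sigma(k)\leq j\}=\spn\{P_k\in H_r:k\leq j\}.
\end{equation}
The $M_k$ of degree at most $n$ form a basis of $\Pi_n$.
\end{prop}
\begin{proof}
Apart from the factor $y^r$, both sets in \eqref{eq:span} consist of one polynomial in $x$ of each degree up to the same bound. This proves \eqref{eq:span} and the linear independence of the $M_k$. Since $d>m$, the equation of the curve expresses $x^d$ by terms of lower total degree. Every monomial of degree $n$ that is missing from the list thus lies in $\Pi_{n-1}$, and the last assertion follows by induction.
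\end{proof}

\subsection{The connection matrix}
Let $Y_0,Y_1,\ldots$ be the Gram--Schmidt orthonormalisation of $M_0,M_1,\ldots$, with a positive coefficient of $M_\ell$ in $Y_\ell$. By Proposition~\ref{prop:span}, the $\min\{n+1,d\}$ polynomials $Y_\ell$ with $\deg M_\ell=n$ form an orthonormal basis of $\CV_n$. Since the spaces $H_r$ are orthogonal, the process acts on each of them separately:
\begin{equation}\label{eq:Yspan}
Y_\ell\in\spn\{M_k\in H_r:k\leq\ell\}\qquad\text{if }M_\ell\in H_r.
\end{equation}

The \emph{connection matrix} $C$ has entries $C_{j,\ell}=\la P_j,Y_\ell\ra$. It relates two orthonormal bases, so it is orthogonal, and its column $\bC_\ell$ holds the coefficients of $Y_\ell$ in the $P$-basis. For $t=x$ or $y$, and $\CT=\CX$ or $\CY$ respectively, the \emph{Jacobi matrix} $J_t$ has entries $\la Y_i,tY_k\ra=\bC_i^\top\CT\bC_k$. It is symmetric and $t\Pi_n\subset\Pi_{n+1}$, so
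\begin{equation}\label{eq:three}
\bC_i^\top\CT\bC_k=0\qquad\text{if }|\deg M_i-\deg M_k|\geq2.
\end{equation}

\section{Curves on which the two orderings agree}

The remaining explicit bases of~\cite[Prop.~4.1]{FOX} illustrate the role of $\sigma$. They are not needed in section~\ref{sec:main}.

\begin{prop}
If $d=m+1$, or if $m=2$, $d=4$ and both $\phi$ and $w$ are even, then $Y_\ell=\pm P_{\sigma(\ell)}$ for all $\ell$.
\end{prop}
\begin{proof}
Let $d=m+1$. When the monomials in $H_r$ are ordered by $\sigma$, the successor of $x^ay^b$ is $x^{a+1}y^b$ or, if $a=m$, $y^{b+m}$. Either one also comes later in the list $M_0,M_1,\ldots$. So the two orders agree on $H_r$, and by \eqref{eq:span} both bases orthonormalise the same nested subspaces of $H_r$. In the even case, argue in the same way in each of the four mutually orthogonal spaces $x^ey^r\RR[x^2]$, $e,r\in\{0,1\}$. There the successor is $x^{a+2}y^b$ or $x^{a-2}y^{b+2}$.
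\end{proof}

\section{OPs on $y^m=\phi$ with $m=1,2$ and $\deg\phi>m$}\label{sec:main}

\begin{thm}\label{thm:main}
Let $m$, $\phi$ and $w$ be as in section~\ref{sec:uni}, with $d>m$, and put
\[
\lambda=\binom{d-1}{2}-m+1=\begin{cases}(d-1)(d-2)/2,&m=1,\\ d(d-3)/2,&m=2.\end{cases}
\]
\begin{enumerate}
\item[(i)] If $M_\ell\in H_r$, then $C_{j,\ell}=0$ unless $P_j\in H_r$ and
\[
\min\{\sigma(k):k\geq\ell,\ M_k\in H_r\}\leq j\leq\max\{\sigma(k):k\leq\ell,\ M_k\in H_r\}.
\]
\item[(ii)] $C_{j,\ell}=0$ for $|j-\ell|>\lambda$, and each of the diagonals $j-\ell=\pm\lambda$ contains infinitely many nonzero entries.
\item[(iii)] Given $\phi$, $J(w)$ and $N\geq1$, the Lanczos algorithm \eqref{eq:lanczos} yields the entries of $C$, $J_x$ and $J_y$ for the OPs of degrees $0,\ldots,N$ in $\CO(Nd^4)$ operations, and in $\CO(Nd^5)$ operations with re-orthogonalisation. The implied constants are absolute.
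\end{enumerate}
\end{thm}

Part (i) contains Propositions 5.6 and B.1 of~\cite{FOX}; Appendix~\ref{app} translates it into their indices. Part (iii) is their Proposition 5.7.

\subsection{The zeros of the connection matrix}

\begin{proof}[Proof of (i)]
Suppose that $\la P_j,Y_\ell\ra\neq0$. Then $P_j\in H_r$. Expanding $Y_\ell$ by \eqref{eq:Yspan}, we find $M_k\in H_r$ with $k\leq\ell$ and $\la P_j,M_k\ra\neq0$, and so $j\leq\sigma(k)$ by \eqref{eq:span}. Expanding $P_j$ by \eqref{eq:span} instead, we find $M_k\in H_r$ with $\sigma(k)\leq j$ and $\la M_k,Y_\ell\ra\neq0$, and so $k\geq\ell$.
\end{proof}

\subsection{The bandwidths}

\begin{prop}\label{prop:shift}
We have $|\sigma(\ell)-\ell|\leq\lambda$ for all $\ell$, and $\sigma(\ell)-\ell$ takes each of the values $\pm\lambda$ infinitely often.
\end{prop}
\begin{proof}
Let $\ell\geq1$, let $M_\ell=x^ay^b\in H_r$ have degree $n$, and put $g=\binom{d-1}{2}$. Exactly $a$ monomials of degree $n$ follow $M_\ell$ in the list. Counting the monomials of degree at most $n$ by their power of $x$, we get
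\[
\ell=\sum_{i=0}^{d-1}\max\{n+1-i,0\}-1-a\geq dn-a-g.
\]
Subtracting this from \eqref{eq:sigma} gives
\begin{equation}\label{eq:shift}
\sigma(\ell)-\ell\leq\lambda-(d-m-1)(a+r),\qquad\text{with equality if }n\geq d-2.
\end{equation}
As $a+r$ runs through its range $0,\ldots,d+m-2$, the right-hand side decreases from $\lambda$ to $-\lambda$. Both ends of the range occur for arbitrarily large $n$. It remains to prove the lower bound when $n\leq d-3$. In that case $\ell<\dim\Pi_{d-3}=g$, so $\ell-\sigma(\ell)\leq g-1\leq\lambda$.
\end{proof}

\begin{proof}[Proof of (ii)]
By Proposition~\ref{prop:shift}, the minimum in (i) is at least $\ell-\lambda$ and the maximum is at most $\ell+\lambda$. This proves that $C$ is banded.

Now let $j=\sigma(\ell)$. If $j=\ell+\lambda$, then $k<\ell$ implies $\sigma(k)<j$ and hence $M_k\perp P_j$. Expanding $Y_\ell$ in monomials shows that $C_{j,\ell}$ is a nonzero multiple of $\la P_j,M_\ell\ra$. If $j=\ell-\lambda$, then $\sigma(k)<j$ implies $k<\ell$ and hence $M_k\perp Y_\ell$. Expanding $P_j$ shows that $C_{j,\ell}$ is a nonzero multiple of $\la M_\ell,Y_\ell\ra$. Neither inner product vanishes, because $P_j$ and $Y_\ell$ are, up to sign, the vectors that the two Gram--Schmidt processes produce from $M_\ell$.
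\end{proof}

\subsection{The Lanczos algorithm and its complexity}
The first column is $\bC_0=(1,0,0,\ldots)^\top$, and one formula gives all the others.

\begin{prop}\label{prop:lanczos}
Let $M_\ell$ have degree $n\geq1$, and write $M_\ell=tM_k$, where $t\in\{x,y\}$ is any variable occurring in $M_\ell$. Then $\bC_\ell=\mathbf v/\|\mathbf v\|_2$, where
\begin{equation}\label{eq:lanczos}
\mathbf v=\CT\bC_k-\sum_{\substack{i<\ell\\ \deg M_i\geq n-2}}\bigl(\bC_i^\top\CT\bC_k\bigr)\,\bC_i\neq0.
\end{equation}
\end{prop}
\begin{proof}
For $i<k$, the monomial $tM_i$ either precedes $M_\ell$ in the list, or is divisible by $x^d$ and lies in $\Pi_{n-1}$. Hence $tY_k$ is a positive multiple of $M_\ell$ plus a combination of $M_0,\ldots,M_{\ell-1}$. Removing its components along $Y_0,\ldots,Y_{\ell-1}$ leaves a positive multiple of $Y_\ell$. The components of degree less than $n-2$ are zero by \eqref{eq:three}.
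\end{proof}

The sequences of orthogonalisation in~\cite[sect.~5.4]{FOX} are particular choices of $t$. The $Y_\ell$ are therefore the OPs constructed there, and the recurrences in~\cite[Props.~5.5 and A.1]{FOX} are the rows of \eqref{eq:lanczos} with vanishing terms left out.

\begin{proof}[Proof of (iii)]
There are at most $(N+1)d$ columns. By (ii), we compute and store at most $2\lambda+1\leq d^2$ entries of each. Only $\CO(Nd+d^2)$ rows of $\CX$ and $\CY$ are involved, and by section~\ref{sec:uni} these cost $\CO(Nd^4)$ operations.

Each product $\CT\bC_k$ costs $\CO(d^3)$, since $\CT$ has bandwidths $\CO(d)$. The sum in \eqref{eq:lanczos} has at most $3d$ terms, and by \eqref{eq:three} at most $3d$ entries are needed in a column of $J_x$ or $J_y$. Each such term or entry costs $\CO(d^2)$. The total is $\CO(d^3)$ per column, or $\CO(Nd^4)$ in all.

Re-orthogonalisation projects each new column once more against all earlier ones. Only the preceding $2\lambda$ columns share a stored row with it, so this adds $\CO(d^4)$ operations per column, or $\CO(Nd^5)$ in all.
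\end{proof}

\section{Conclusion}

For $m=1,2$ and $d>m$, the bandwidths of the connection matrix are those of a permutation that depends only on $m$ and $d$. Special choices of $\phi$ and $w$ can create further zeros, but they cannot narrow the band. The operation counts, like those of~\cite{FOX}, come with no bound on rounding errors. We have not treated $m>2$, where the spaces $H_r$ are no longer mutually orthogonal in general.

\appendix

\section{The nonzero rows in closed form}\label{app}

We evaluate the bounds of Theorem~\ref{thm:main}(i) for comparison with~\cite{FOX}, writing $\sigma(M_k)$ for $\sigma(k)$. Let $M_\ell=x^ay^b\in H_r$ have degree $n+1\geq1$. In the notation of~\cite{FOX}, $Y_\ell$ is $Y_{n+1,k}$ with $k=\min\{n+2,d\}-a$.

\begin{prop}
Put $a_0=\min\{n+1,d-1\}$ and $e=(a-1)\bmod m$. Then $C_{j,\ell}=0$ unless $P_j\in H_r$ and
\[
\sigma(x^{a_0}y^{n+1-a_0})\leq j\leq
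\begin{cases}\sigma(x^ay^b),&a\leq m,\\ \sigma(x^ey^{n-e}),&a>m.\end{cases}
\]
\end{prop}
\begin{proof}
Formula \eqref{eq:sigma} can be written as $m(a+b-1)+m(d-m)q+r+1$. As a function of the degree and the power of $y$, it increases in each. From $M_\ell$ onwards, all monomials have degree at least $n+1$ and power of $y$ at least $n+1-a_0$. This gives the lower bound.

Within $H_r$, $\sigma$ orders the monomials by the power of $y$ and then by the power of $x$. A predecessor of $M_\ell$ in $H_r$ can thus have a larger value of $\sigma$ only if its power of $y$ is at least $b+m$, and then its degree is at most $n$. Such monomials exist exactly when $a>m$, and $\sigma$ is then largest at $x^ey^{n-e}$.
\end{proof}

Substituting in \eqref{eq:sigma} gives the following upper bounds on $j$.
\[
\begin{array}{l|ccc}
&m=1&m=2,\ n\text{ even}&m=2,\ n\text{ odd}\\ \hline
a=0&(n+1)d&nd+2&(n+1)d-1\\
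a=1&nd+1&nd+1&(n-1)d+4\\
a=2&nd&(n-2)d+6&(n-1)d+3\\
a=3,5,\ldots&nd&nd-1&(n-1)d+2\\
a=4,6,\ldots&nd&(n-2)d+4&(n-1)d+1
\end{array}
\]
For $n\leq d-2$ the lower bound is $mn+1$. For $n\geq d-1$ it is $d-1+d(n+2-d)$ if $m=1$; if $m=2$, it is $2d+d(n+1-d)$ when $n+1-d$ is even and $2d-3+d(n+2-d)$ otherwise. For $m=2$ and $j\geq1$, the condition $P_j\in H_r$ says that $j+b$ is odd. These are all the ranges in~\cite[Props.~5.6 and B.1]{FOX}.

\end{document}
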